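# Exploratory Steady States Do Not Identify Deployment Values in Rapidly Mixing Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An operator who logs a network only while its controllers explore must extrapolate to learn the steady-state value without exploration. At a constant exploration rate, Liu and Zhang prove a lower bound of order $T^{-1/2}$ on the error after $T$ rounds, using a system whose mixing time grows with $T$. We show that the error need not tend to zero, even with local interactions and uniformly fast mixing.

For every exploration floor $\eta_0\in(0,1/2]$, we construct a nearest-neighbor network on $\mathbb Z^D$ whose logged rewards are exactly independent fair coins at every rate in $[\eta_0,1]$. Without exploration, the rewards have bias at least $\exp(-O(\eta_0^{-1/D}))$, and this exponent has optimal order. On an $N$-node torus, for large $N$ and $T$, the minimax error and the minimax regret per round are both, up to constant factors,
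$$\exp\Big\{-\Theta(\eta_0^{-1/D})-e^{-\Theta(\sqrt{N\eta_0})}\log T\Big\}.$$
The operator may choose its rates adaptively. Learning beyond the error floor therefore takes a number of rounds that is doubly exponential in $\sqrt{N\eta_0}$.

## 1 Introduction

In each round, an operator deploys a configuration, lets the local controllers settle while they explore, and records a few windows of telemetry. The objective is the steady-state reward with exploration switched off. Reweighting corrects the actions in the recorded windows. It cannot correct the unrecorded burn-in actions that shaped the state in which those windows begin.

Liu and Zhang [1] formalize this problem and charge the resulting discrepancy to a separately calibrated context-shift budget. They show that some link between the exploratory and target regimes is needed. They also note that horizon-uniform mixing and adaptive exploration lie outside their lower bound, and that their upper and lower bounds do not match on a common class.

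A natural link is that all regimes come from the same local, rapidly mixing dynamics. The value is then a smooth function of the exploration rate, so one might measure it at many rates and extrapolate to zero. We determine how much this can achieve.

**Contributions.** **(1)** We construct a rapidly mixing network whose entire logged law is constant on $[\eta_0,1]$, although its value changes at zero. We determine the largest possible change up to constants in the exponent. **(2)** On finite networks, we prove matching bounds for inference error and regret under adaptive exploration. **(3)** We prove a realization theorem that turns a prescribed value curve into a rapidly mixing network whose logs reveal nothing except that curve.

Section 2 reviews related work, and Section 3 defines the model. Section 4 states the results, and Section 5 applies them to value certificates. Section 6 concludes. The appendices contain the proofs and limitations.

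## 2 Related Work

**① Off-policy evaluation under mixing.** Hu and Wager [2] obtain polynomial minimax rates for partially observed chains when the whole action history is logged. Jia, Kallus and Yu [3] treat spatial and temporal interference, with node states that evolve independently given the treatments. Jajoo [4] proves hardness exponential in the horizon under history-dependent logging. Here logging is memoryless, states interact, and burn-in is unobserved. The closest results compare as follows.

| Result | Dynamics | Exploration | Conclusion |
|---|---|---|---|
| [1], Theorem 2 | Mixing time of order $T^2$ | Any predetermined schedule | Error $\Omega((1+\sum_t\eta_t)^{-1/2})$ |
| [1], indistinguishability examples | No local mixing model | One rate | Not identified |
| Theorems 1–2 below | Local, uniformly rapid mixing | Adaptive rates in $[\eta_0,1]$ | Sharp floor and finite-size rate |

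**② Extrapolation and stability.** Extrapolation in a perturbation rate is used in quantum error mitigation [5] and staggered rollouts [6]. Our upper bounds use classical analytic continuation along a strip, whose exponential loss of accuracy is quantified by Trefethen [7]. Cubitt et al. [8] prove stability of local expectations for uniform families of rapidly mixing dynamics. Rakovszky et al. [9] argue for analyticity under a uniform relaxation condition. Our example shows that uniform relaxation alone does not give analyticity when local state spaces are unrestricted.

**③ Coin simulation and secret sharing.** A Bernoulli factory [10] turns coins of unknown bias $p$ into a coin of bias $f(p)$. Nacu and Peres [11] show that exponential tails for the number of input coins correspond to analytic $f$. We use stretched-exponential tails and the classical construction of bump functions by convolution [12, §1.3]. Hierarchical allocation of random bits is familiar from finitary coding [13]. Masking by canceling pads comes from Chaum [14], and repeated resharing from proactive secret sharing [15]. Our contribution is to supply exactly independent factories to all nodes while preserving locality and rapid mixing.

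## 3 Operational Setup and Model Class

### 3.1 Local Dynamics and Rapid Mixing

The nodes form either the torus $(\mathbb Z/L\mathbb Z)^D$, with $L\ge2$ a power of two and $N=L^D$, or the lattice $\mathbb Z^D$, with $N=\infty$. Write $j\sim i$ if the $\ell_\infty$ distance is at most one. The torus with $D=1$ is a ring.

As in the restricted model of [1], the no-exploration action is zero and exploration is uniform on $\{0,1\}$. At rate $\eta$, the actions $A_{i,s}$ are therefore independent $\mathrm{Ber}(p)$ variables, where $p=\eta/2$.

A *network* has latent node states in standard Borel spaces, with updates
$$X_{i,s+1}=F_i\big((X_{j,s},A_{j,s})_{j\sim i},U_{i,s}\big).$$
The $U_{i,s}$ are independent uniform variables. Contexts and rewards are
$$C_{i,s}=c_i(X_{i,s}),\qquad R_{i,s}=r_i\big(X_{i,s},(A_{j,s})_{j\sim i}\big)\in[0,1].$$
None of these measurable maps depends on $\eta$ or on time.

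Fix $\tau>0$. The class $\mathcal M$ consists of the networks satisfying
$$d_{\rm TV}\big(\mathcal L(X_{\Lambda,s}\mid X_0=x),\ \mathcal L(X_{\Lambda,s}\mid X_0=x')\big)\le|\Lambda|e^{-s/\tau}\tag{1}$$
for every deterministic action array, all initial states $x,x'$, all finite node sets $\Lambda$, and all $s\ge2$. In particular, a finite network mixes in $O(\log N)$ steps.

By (1), the laws on each finite node set converge in total variation. By locality, their limits define the unique stationary law at each rate. Let $W(\eta)$ be the stationary mean reward, averaged over nodes on the torus and taken at the origin on $\mathbb Z^D$.

### 3.2 Deployment Logs and the Target

There are two configurations $z\in\{1,2\}$. Each is an unknown member of $\mathcal M$, with value $W(z;\eta)$. In round $t$, the operator adaptively chooses $z_t$ and $\eta_t\in[\eta_0,1]$. It observes a *block*: all actions, contexts and rewards in $T_0$ consecutive steps of a fresh stationary run.

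Define
$$\mathrm{Err}_T=\inf\sup\mathbb E|\widehat W-W(1;0)|,\qquad \mathrm{Reg}_T=\inf\sup\mathbb E\sum_{t=1}^T\Big[\max_zW(z;0)-W(z_t;0)\Big].$$
The infima are over possibly randomized procedures, and the suprema are over pairs of networks. Appendix D also covers finite burn-in.

Throughout, $0<\eta_0\le1/2$ and
$$p_0=\eta_0/2,\qquad \kappa=p_0^{-1/D}.$$
Positive constants $c,C$ depend only on $D,\tau,T_0$ and may change between occurrences.

## 4 Identification Floors and Online Learning Limits

### 4.1 Exact Observational Equivalence

**Theorem 1 (Sharp identification floor).** On $\mathbb Z^D$, there is a network in $\mathcal M$ with $C_{i,s}=R_{i,s}\in\{0,1\}$ such that:

1. At every $\eta\in[\eta_0,1]$, the rewards in a block are independent fair coins, independent of the logged actions.
2. At $\eta=0$, they are independent with common mean at least $\frac12+e^{-C\kappa}$.

Conversely, if two networks in $\mathcal M$ have equal values on $[\eta_0,1]$, their values at zero differ by at most $Ce^{-c\kappa}$.

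Thus unlimited data from every node and every permitted rate cannot distinguish this network from one that tosses fresh fair coins. Its value curve is also nonanalytic at a positive rate, although (1) holds at all rates.

### 4.2 The Finite-Network Frontier

**Theorem 2 (Minimax error and regret).** Suppose $N<\infty$, $N\eta_0\ge C$ and $\log T\ge\kappa$. Both $\mathcal R=\mathrm{Err}_T$ and $\mathcal R=\mathrm{Reg}_T/T$ satisfy
$$\exp\Big\{-C\big(\kappa+e^{-c\sqrt{N\eta_0}}\log T\big)\Big\}\le\mathcal R\le C\exp\Big\{-c\big(\kappa+e^{-C\sqrt{N\eta_0}}\log T\big)\Big\}.\tag{2}$$
The lower bound holds for every $T\ge1$.

For fixed $\eta_0$, a network with $O((\log\log T)^2)$ nodes already forces constant error and linear regret. For accuracy $\delta\le e^{-C\kappa}$, the necessary and sufficient number of rounds is
$$T=(1/\delta)^{\exp(\Theta(\sqrt{N\eta_0}))}.$$

### 4.3 Realizing a Prescribed Value Curve

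A node can be influenced by about $k\min(k^D,N)$ actions from the last $k$ steps, while mixing charges only $e^{-O(k)}$ for using them. This motivates the weight
$$h(m)=m^{1/(D+1)}+m/N,$$
where $m/\infty=0$. A *coin series* is a representation
$$G(p)=\sum_{m\ge0}\mathbb E_p\,g_m,\qquad g_m:\{0,1\}^m\to\mathbb C,$$
where $\mathbb E_p$ averages over independent $\mathrm{Ber}(p)$ bits. Its *cost* is $\sum_m e^{\lambda h(m)}\|g_m\|_\infty$. The constant $\lambda=\lambda(D,\tau,T_0)$ is fixed in Appendix A.

**Theorem 3 (Realization).** For every real coin series $G$ of cost at most one, there is a network in $\mathcal M$ with $C_{i,s}=R_{i,s}$ and the following property. At every $\eta\in[0,1]$, the rewards in a block are independent $\mathrm{Ber}\big((1+G(\eta/2))/2\big)$ variables, independent of the logged actions.

The construction must overcome two obstacles. First, carrying many bits over a long distance normally conflicts with forgetting at every node. We secret-share the bits, so that one node can erase all of them. Second, rewards that reuse an action become correlated. We allocate disjoint bits through a hierarchy of cubes and compensate exactly for erasures.

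Two analytic statements complete the argument.

**Proposition 1 (Flat curves).** Suppose $N\eta_0\ge C$. For every $K\ge\kappa$, there is a real coin series of cost at most one such that
$$G(0)\ge e^{-CK},\qquad \sup_{p\in[p_0,1]}|G(p)|\le\exp\big(-Ke^{c\sqrt{Np_0}}\big).$$
If $N=\infty$, then $G$ vanishes on $[p_0,1]$.

**Proposition 2 (Extrapolation).** Let $W,W'$ be value curves of networks in $\mathcal M$, and let $\Delta=\sup_{[\eta_0,1]}|W-W'|$. Then
$$|W(0)-W'(0)|\le C(\Delta+e^{-\kappa/\tau})^c.$$
If $1\le Np_0<\infty$, then also
$$|W(0)-W'(0)|\le C\Delta^\gamma,\qquad \gamma=ce^{-C\sqrt{Np_0}}.$$
All value curves in $\mathcal M$ are $C$-Lipschitz.

## 5 Consequences for Causal Value Certificates

**Context shift.** In Theorem 1, the response $R=C$ is known and invariant, the propensities are known, and the logged windows are independent. The entire obstruction lies in the context-shift budget of [1].

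Suppose an interval computed from these logs has coverage $1-\delta$ throughout $\mathcal M$. It must cover both our network and the fair-coin network under the same data law. Its width is therefore at least $e^{-C\kappa}$ with probability at least $1-2\delta$. Extrapolation improves the Lipschitz allowance $O(\eta_0)$ to $Ce^{-c\kappa}$, and the order of this exponent cannot be improved.

**Regret exponents.** Theorem 3 of [1] gives polynomially decaying average regret when the certificate errors decay polynomially. By (2), a guarantee $O(T^{-a})$ on average regret over $\mathcal M$, at a fixed floor and without outside information, requires
$$a\le Ce^{-c\sqrt{N\eta_0}}.$$
A polynomial guarantee uniform in network size requires $\eta_0=O((\log T)^{-D})$. By (7) below, such a floor also suffices.

## 6 Conclusion

Locality and rapid mixing determine the no-exploration value only to within $\exp(-\Theta(\eta_0^{-1/D}))$. A finite network removes this ambiguity, but only after a number of rounds doubly exponential in $\sqrt{N\eta_0}$. Uniformly better guarantees need lower exploration rates, more informative logs, or further structure.

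## Appendix A. Proof of Theorem 3: Realization

Write $L=2^J$, with $J=\infty$ on $\mathbb Z^D$. Set
$$\rho=\frac{e^{-1/\tau}}{2T_0+2},\qquad \beta=(T_0+1)\log\frac1\rho+D+1,\qquad\lambda=4\beta.$$
For $j\ge0$, set
$$k_j=(T_0+1)2^j,\qquad q_j=\rho^{k_j},\qquad n_j=2^j\,2^{D\min(j,J)}.$$
Level $j$ of the construction will take $k_j$ steps, survive with probability $q_j$, and collect $n_j$ actions. Note that $h(n_j)\ge2^j$.

### A.1 Demand Distributions

Let $\mu_0(m)=\|g_m\|_\infty$ for $m\ge1$, and put the remaining mass at zero. The cost bound gives $\mu_0(0)\ge|g_0|$. Set $f_m=g_m/\mu_0(m)$, with $0/0=0$. Then $|f_m|\le1$ and
$$G(p)=\sum_m\mu_0(m)\,\mathbb E_pf_m.\tag{3}$$

Given $\mu_j$, let $\nu_j(m)=\mu_j(m)/q_j$ for $m>n_j$, with all remaining mass at zero. Let $\mu_{j+1}$ be the $2^D$-fold convolution of $\nu_j$ if $j<J$, and let $\mu_{j+1}=\nu_j$ otherwise.

**Lemma 1.** These are probability distributions, and $\sum_{m\ge1}\mu_j(m)<q_j$ for every $j$.

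*Proof.* Put $w_j(m)=\exp\{\lambda h(m)-\beta(2^j-1)\}$. We prove inductively that
$$\sum_{m\ge1}\mu_j(m)w_j(m)\le1,$$
and that $h(m)\ge2^{j-1}$ for every positive $m$ in the support of $\mu_j$. Both statements hold for $j=0$.

At level $j$, they give $w_j(m)\ge e^{\beta2^j}>1/q_j$ on the positive support. This proves the claimed mass bound, so $\nu_j$ is a distribution with $\nu_j(0)>0$. Moreover,
$$\sum_{m\ge1}\nu_j(m)w_{j+1}(m)\le e^{-\beta2^j}/q_j\le2^{-D-1}.$$
Positive points in the support of $\mu_{j+1}$ exceed $n_j$, which gives the support statement. This completes the step when $j\ge J$.

Let $j<J$. The function $h(m)+h(m')-h(m+m')$ increases in each variable. For $m,m'>n_j$, it is therefore at least
$$(2-2^{1/(D+1)})2^j\ge2^{j-1}.$$
Since $\lambda=4\beta$, it follows that $w_{j+1}(m+m')\le w_{j+1}(m)w_{j+1}(m')$. Expanding the convolution gives
$$\sum_{m\ge1}\mu_{j+1}(m)w_{j+1}(m)\le(1+2^{-D-1})^{2^D}-1<1.\qquad\square$$

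### A.2 Cubes and Allocation of Bits

The level-$j$ cubes are the dyadic cubes of side $2^{\min(j,J)}$. Cubes at different levels count as distinct even when they coincide as sets. Write $Q^+$ for the parent of $Q$.

The *hub* of a singleton is its node. The hub of $x+\{0,\dots,2^r-1\}^D$, for $r\ge1$, is $x+(2^{r-1},\dots,2^{r-1})$. Its first coordinate has 2-adic valuation $r-1$. Hence, besides its singleton, a node is the hub either of at most one cube of level below $J$, or of all cubes of level at least $J$.

Every cube contains a neighbor of its parent's hub. Fix one and call it the *port*.

A *$\mu$-packet* is a binary string whose length has law $\mu$ and whose bits, given the length, are independent $\mathrm{Ber}(p)$. The hub of a level-$j$ cube will receive a flag, $n_j$ collected bits, and a string from its parent. It selects a string by the following rule.

- If the flag is zero, it selects the empty string.
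- If the flag is one and the parent's string is nonempty, it selects that string.
- Otherwise, it selects the first $m$ collected bits with probability $\mu_j(m)/(q_j\nu_j(0))$, for $1\le m\le n_j$. With the remaining probability, it selects the empty string.

These probabilities are valid by Lemma 1, since $q_j\nu_j(0)=q_j-\sum_{m>n_j}\mu_j(m)$.

The hub then produces an output from the selected string $b$, of length $m$.

- If $j=0$, it outputs a $\mathrm{Ber}((1+f_m(b))/2)$ reward.
- If $j\ge1$, it draws one length per child from the product of the laws $\nu_{j-1}$, conditioned on total $m$. It cuts $b$ into pieces of these lengths and outputs one piece for each child.

Strings of length outside the support of $\mu_j$ are treated as empty. The rule does not use $p$.

Suppose the three inputs are independent, the flag is $\mathrm{Ber}(q_j)$, the collected bits are independent $\mathrm{Ber}(p)$, and the parent's string is a $\nu_j$-packet. Then the selected string is a $\mu_j$-packet. For $j\ge1$, the children consequently receive independent $\nu_{j-1}$-packets. For $j=0$, the reward has mean $(1+G(p))/2$ by (3).

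### A.3 Registers and Their Local Implementation

Let $d_j=\sum_{l<j}k_l$. A level-$j$ cube has one register $(Q,d)$ for each $d_j\le d<d_{j+1}$. The index $d$ counts the steps left until the reward is produced.

Call $d$ *collecting* if it is a multiple of $T_0$ in $[d_j+2^j,d_{j+1})$. There are exactly $2^j$ such indices at level $j$.

Each register has a flag and a *total* in the compact group $\Gamma=(\mathbb Z/3\mathbb Z)^{\mathbb N}$. The first $n_j$ coordinates correspond to pairs consisting of a collecting index and a node of $Q$. The other coordinates encode a binary string using the symbols $1,2$, followed by zeros. An invalid encoding makes the hub select the empty string.

At every step, each node tosses $T_0$ independent erasure coins, indexed by residues modulo $T_0$. Each fires with probability $1-\rho$. From time $s$ to $s+1$, register $(Q,d)$ is updated as follows.

1. It inherits the flag and total of its predecessor $(Q,d+1)$. If $d=d_{j+1}-1$, its predecessor is instead $(Q^+,d+1)$. In that case it starts with flag one and the encoded string that this predecessor output for $Q$.
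2. If $d$ is collecting, each $A_{i,s}$ with $i\in Q$ is added to its coordinate.
3. If the hub's coin with index $d\bmod T_0$ fires, the flag becomes zero and a fresh uniform element of $\Gamma$ is added to the total.
4. If $d=d_j$, the hub applies the rule of Section A.2 with fresh randomness and stores the output.

Both $C_{i,s}$ and $R_{i,s}$ equal the output of $(\{i\},0)$ at time $s$.

To implement these updates locally, use coordinates within $Q$ to define the box
$$S(Q,d)=\{i\in Q:\|i-\operatorname{hub}(Q)\|_\infty\le d-d_j\}.$$
It equals $Q$ at every collecting index and at $d=d_{j+1}-1$. It contains only the hub at $d=d_j$.

Each node in this box stores a *share* in $\Gamma$, and the total is the sum of the shares. Flags and outputs are stored at the hub. For each other neighbor $i'$ in the box, node $i$ also stores a uniform pad $P_{i\to i'}\in\Gamma$. Pads are redrawn independently for every register at every step.

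In step 1, each old share is passed to a fixed neighbor in the new box, possibly its current holder. An incoming string is added by the port. In steps 2 and 3, each node adds its own contribution. Finally, each node adds
$$\sum_{i'}(P_{i'\to i}-P_{i\to i'}),\tag{4}$$
using the pads stored at time $s$. These terms cancel in the total.

Every operation uses only neighboring states, local actions and private noise. Each node stores countably many variables, so this defines a network as in Section 3.

### A.4 Rapid Mixing

Fix the action array. Let $I_s$ list all flags, totals and outputs at time $s$. Because (4) cancels, $I_s$ is a Markov chain that does not depend on the pads.

Each box is connected. The map from its pads to the vector (4) is therefore a surjective continuous homomorphism onto the zero-sum vectors. It sends uniform pads to a uniform zero-sum vector.

For $s\ge2$, the pads stored at time $s-1$ are independent of $I_s$ and of all other terms in the shares at time $s$. Given $I_s$, the share vectors are thus independent and uniform subject to their totals. The pads stored at time $s$ are fresh.

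If a register's hub is outside $\Lambda$, then $\Lambda$ contains a proper subset of its shares. Those shares are independent and uniform, whatever the total. Consequently, $X_{\Lambda,s}$ is obtained by a fixed Markov kernel from the entries of $I_s$ whose hubs lie in $\Lambda$. It suffices to couple these entries.

Run two copies of $I_s$ with the same erasure coins and hub randomness. Give each newly erased register the same total in both copies. This is a valid coupling because that total is uniform and independent of the register's inputs.

A register can now differ only if its predecessor differed and its erasure coin did not fire. Following predecessors back to time zero produces a list of $s$ distinct coins. With probability $\rho^s$, none of them fires.

Consider one cube of level $j<J$. For registers with $d+s-1<d_{j+1}$, the list depends only on $d\bmod T_0$. There are at most $s$ other registers. All cubes of level at least $J$ share a hub and together produce at most $T_0$ lists. Each node therefore accounts for at most $2(T_0+s)$ lists.

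The distance in (1) is at most
$$2(T_0+s)\rho^s|\Lambda|\le|\Lambda|e^{-s/\tau},$$
since $2(T_0+s)\le(2T_0+2)^s$.

### A.5 The Stationary Logged Law

The rewards at time $t$ are computed by the registers $(Q,d)$ at times $t-d$. Consider these computations for the $T_0$ times in a block.

Within one computation, simultaneous updates concern disjoint cubes. Simultaneous updates for different reward times have different values of $d\bmod T_0$. They use different erasure coins, and at most one of those indices is collecting. Hence no erasure coin, action or hub random variable is used twice.

A collecting index is at least $T_0$. The corresponding action occurs at time $t-d-1$, before the block begins.

Fix $j$. In these computations, replace the strings entering level $j$ by independent $\nu_j$-packets, independent of everything else. At each level $l\le j$, a cube's final flag equals one with probability $q_l$. On that event, its total encodes exactly its collected bits and incoming string. Downward induction using Section A.2 shows that the modified rewards have the claimed product law and are independent of the logged actions.

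The replacement can change a given reward only if the final flag of its level-$j$ ancestor equals one. This has probability $q_j$. For any $n$ rewards and finitely many logged actions, the true joint law is therefore within $nq_j$ of the claimed law in total variation. Letting $j\to\infty$ proves Theorem 3. $\square$

## Appendix B. Proof of Proposition 1: Flat Curves

Put $\alpha=2/(D+2)$ and $\varepsilon=(Np_0)^{-1/2}\le1$. Define
$$\psi(w)=w^\alpha+\varepsilon w,\qquad x(v)=K\big(\psi(1+|v|)+iv\big),\quad v\in\mathbb R.$$
We express a bump function as an integral of exponentials along this contour.

### B.1 The Cost of an Exponential

Fix $v$, and write $x=x(v)$ and $w=1+|v|$. Set
$$r=\frac{|x|^2}{2p_0\operatorname{Re}x}\ge1,\qquad\zeta=-x/\bar x.$$
Then $|\zeta|=1$ and $r(1-\zeta)=x/p_0$. For $M\sim\mathrm{Poisson}(r)$,
$$e^{-xp/p_0}=\mathbb E(1-p+p\zeta)^M.$$
This is a coin series with $g_m(b)=\mathbb P(M=m)\zeta^{\sum_i b_i}$. Its cost is $\mathbb Ee^{\lambda h(M)}$.

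Concavity and monotonicity give $h(m)\le h(r)(1+m/r)$. Since $h(r)/r\le2$,
$$\mathbb Ee^{\lambda h(M)}\le\exp\big\{\lambda h(r)+r(e^{\lambda h(r)/r}-1)\big\}\le e^{\lambda(1+e^{2\lambda})h(r)}.$$

We have $|x|^2\le5K^2w^2$, so $r\le3Kw^2/(p_0\psi(w))$. Using $p_0^{-1}\le K^D$ and $2-\alpha=(D+1)\alpha$ gives
$$r^{1/(D+1)}\le3Kw^\alpha,\qquad r/N\le3K\varepsilon w.$$
Thus $p\mapsto e^{-xp/p_0}$ has cost at most $e^{C_1K\psi(w)}$, where $C_1=3\lambda(1+e^{2\lambda})$.

### B.2 A Bump Function

Let $B=4(C_1+2)$. Choose a constant integer $l_0\ge1$ such that
$$2eB\sum_{l\ge l_0}2^{-(1-\alpha)l}\le\tfrac12,\qquad y^{1/\alpha}\le e^y\quad\text{for }y\ge2^{\alpha l_0}.$$
Let $l_1=\lfloor(4eB\varepsilon)^{-1}\rfloor$, with $l_1=\infty$ when $\varepsilon=0$. The hypothesis $N\eta_0\ge C$ ensures $l_1\ge l_0$.

For $l_0\le l\le l_1$, let $a_l=e/(K2^l)$, and let $m_l$ be the least even integer at least $BK\psi(2^l)$. Then
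$$\sum_lm_la_l\le2eB\sum_l\big(2^{-(1-\alpha)l}+\varepsilon\big)\le1.$$

Let $\varphi$ be the density of a sum of independent variables, of which $m_l$ are uniform on $[-a_l,a_l]$. Because every $m_l$ is even, $\varphi=g*g$ for a bounded even density $g$ supported in $[-1/2,1/2]$. Hence $\varphi$ is continuous, vanishes on $[1,\infty)$, and satisfies $\varphi(0)=\int g^2\ge1$.

Its moment generating function is the entire function
$$\Phi(x)=\prod_l\left(\frac{\sinh(a_lx)}{a_lx}\right)^{m_l}.$$
For $\operatorname{Re}x\ge0$, each ratio has modulus at most $e^{a_l\operatorname{Re}x}\min\{1,(a_l|x|)^{-1}\}$. Thus, for every available index $l$,
$$|\Phi(x)|\le e^{\operatorname{Re}x}\min\left\{1,\left(\frac{K2^l}{e|x|}\right)^{m_l}\right\}.\tag{5}$$

### B.3 Contour Inversion

Fix a finite $l\in[l_0,l_1]$ and put $V=2^l$. Fourier inversion on a vertical line, followed by Cauchy's theorem, gives
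$$\varphi(p/p_0)=\frac1{2\pi i}\int\Phi(x)e^{-xp/p_0}\,dx.$$
Here the contour follows $x(v)$ for $|v|\le V$ and continues vertically at both ends. Let $G_l(p)$ be the real part of the contribution from $|v|\le V$.

On the vertical rays, $0<\operatorname{Re}x\le2K\psi(V)$. By (5) and $B\ge8$, their contribution for $p\in[0,1]$ has modulus at most
$$Ke^{2K\psi(V)}\int_V^\infty\left(\frac{V}{ev}\right)^{m_l}dv\le KV e^{-6KV^\alpha}.$$
Since $KV\le(KV^\alpha)^{1/\alpha}$, the choice of $l_0$ yields
$$|G_l(p)-\varphi(p/p_0)|\le e^{-K2^{\alpha l}}<\tfrac12.\tag{6}$$

Integrate the coefficient functions from Section B.1 and take real parts. Since $|x'(v)|\le3K$ almost everywhere, this represents $G_l$ as a real coin series of cost at most
$$K\int_{-V}^V|\Phi(x(v))|e^{C_1K\psi(1+|v|)}\,dv.$$
For $|v|\le2^{l_0}$, the integrand is at most $e^{CK}$. Now let $2^k\le|v|\le2^{k+1}$ with $l_0\le k<l$. Then $\psi(1+|v|)\le4\psi(2^k)$, so (5) at index $k$ bounds the integrand by
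$$e^{(1+C_1-B/4)K\psi(1+|v|)}\le e^{-|v|^\alpha}.$$
The cost is therefore at most $e^{C_2K}$, uniformly in $l$.

For finite $N$, take $G=e^{-C_2K}G_{l_1}$. The claims follow from (6) and $2^{\alpha l_1}\ge e^{c/\varepsilon}$.

For $N=\infty$, the cost integral converges on all of $\mathbb R$. By (6), the full contour integral equals $\varphi(p/p_0)$. Take $G(p)=e^{-C_2K}\varphi(p/p_0)$. $\square$

## Appendix C. Proof of Proposition 2: Extrapolation

**Polynomial expansion.** Fix a reference state. Let $u_{i,k}(a)$ be the expected reward of node $i$ at time zero when the network starts in that state at time $-k$ and receives actions $a$. For $k\ge2$, locality shows that it depends on at most
$$V_k=2k\min\{N,(3k)^D\}$$
actions. These sets of actions can be taken nested in $k$. By (1),
$$|u_{i,k}-u_{i,k-1}|\le e^{-(k-1)/\tau}\qquad(k\ge3).$$

Telescoping and averaging gives $W(2p)=\sum_{k\ge2}P_k(p)$. Each $P_k$ is an average of expectations of functions of at most $V_k$ bits, bounded by $Ce^{-k/\tau}$. For real $p\in[0,1]$, this implies $|P_k'(p)|\le CV_ke^{-k/\tau}$. Summing proves the Lipschitz claim.

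For complex $p$,
$$|P_k(p)|\le Ce^{-k/\tau}(|p|+|1-p|)^{V_k}.$$
Substitute $p=\sin^2\theta$. Then
$$|p|+|1-p|=\cosh(2\operatorname{Im}\theta)\le e^{2(\operatorname{Im}\theta)^2}.$$
Two bounds follow.

- The sum over $k\le\kappa+1$ is analytic and bounded by $C$ on $|\operatorname{Im}\theta|<c\sqrt{p_0}$. Its remainder on the real axis is at most $Ce^{-\kappa/\tau}$.
- For finite $N$, the full sum is analytic and bounded by $C$ on $|\operatorname{Im}\theta|<c/\sqrt N$.

**Propagation of smallness.** Put $\theta_0=\arcsin\sqrt{p_0}$. Then $\sqrt{p_0}\le\theta_0\le\min\{2\sqrt{p_0},\pi/6\}$. In either case above, decrease $c$ so that the half-width $b$ is at most $\theta_0/2$. The segment $E=[\theta_0,\theta_0+b]$ then corresponds to rates in $[\eta_0,1]$.

Suppose $F$ is analytic on the strip, with $|F|\le M$ there and $|F|\le\delta\le M$ on $E$. The two-constants theorem [16, §4.3] states that
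$$|F(0)|\le M(\delta/M)^{\omega(0)},$$
where $\omega$ is the harmonic measure of $E$ in the strip with $E$ removed.

By scaling, $\omega(\theta_0-b)$ is a positive absolute constant. Every open disc of radius $b$ centered at a real point at most $\theta_0-b$ lies in this domain. Harnack's inequality loses at most a factor three per step of length $b/2$. Hence
$$\omega(0)\ge c\,3^{-2\theta_0/b}.$$

Apply this to the difference of the truncated sums, for which $\theta_0/b\le C$. Then apply it to the difference of the full sums, for which $\theta_0/b\le C\sqrt{Np_0}$. These give the two claimed inequalities. $\square$

## Appendix D. Proofs of Theorems 1 and 2

**Identification.** Apply Theorem 3 to the series in Proposition 1 with $N=\infty$ and $K=\kappa$. The converse is Proposition 2 with $\Delta=0$. This proves Theorem 1.

**Lower bounds.** Let $H=e^{c\sqrt{Np_0}}$, with the constant from Proposition 1, and choose
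$$K=\kappa+H^{-1}\log(2NT_0T).$$
Since $N=\kappa^D(Np_0)$, we have $K\le C\kappa+H^{-1}\log T$. The resulting series satisfies
$$G(0)\ge e^{-CK},\qquad \sup_{[p_0,1]}|G|\le\frac1{2NT_0T}.$$

For $\sigma\in\{-1,1\}$, use Theorem 3 to give configuration 1 the series $\sigma G$ and configuration 2 the series $-\sigma G$. Couple the two environments using the same operator randomness and logged actions. While their histories agree, each new reward can be coupled with disagreement probability at most $1/(2NT_0T)$. The full transcripts therefore agree with probability at least $1/2$.

On this event, the two estimation errors sum to at least $G(0)$, and the two regrets sum to $TG(0)$. Thus
$$\mathrm{Err}_T\ge G(0)/4,\qquad \mathrm{Reg}_T\ge TG(0)/4.$$
This is the lower bound in (2).

**Upper bounds.** Take $n=\lceil T^{1/4}\rceil$ equally spaced rates in $[\eta_0,1]$, and deploy configuration 1 at each for $\lfloor T/n\rfloor$ rounds. Estimate each value by the average reward. Rounds are independent, so the expected largest error is at most
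$$\sqrt{n/\lfloor T/n\rfloor}\le CT^{-1/4}.$$

Fix a countable, uniformly dense subset of the value curves of $\mathcal M$. Choose its first member $\widetilde W$ whose largest discrepancy from these estimates is within $1/T$ of the infimum. Output $\widetilde W(0)$.

The Lipschitz bound gives $\mathbb E\sup_{[\eta_0,1]}|\widetilde W-W|\le CT^{-1/4}$. Proposition 2 and Jensen's inequality give
$$\mathrm{Err}_T\le C(T^{-c}+e^{-c\kappa})\tag{7}$$
for every finite $N$. When $Np_0\ge1$, they also give $\mathrm{Err}_T\le CT^{-\gamma/4}$. If $\log T\ge\kappa$, the right side of (7) is at most $Ce^{-c\kappa}$. The geometric mean of the two bounds gives (2).

For regret, apply this estimator to each configuration for $\lfloor\sqrt T\rfloor$ rounds, then commit to the larger estimate. The expected regret is at most $2\sqrt T$ plus $T$ times the sum of the two expected estimation errors. Hence (7) and (2) also bound $\mathrm{Reg}_T/T$, after changing constants. $\square$

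**Finite burn-in.** Suppose each round instead starts from an arbitrary state and waits
$$T_{\rm burn}\ge2+\tau\log(8NT^2)$$
steps. By (1), the transcript is within $1/(8T)$ in total variation of the stationary transcript. The lower-bound coupling then succeeds with probability at least $1/4$, and the normalized upper bounds increase by at most $1/(8T)$. Theorem 2 remains valid.

## Appendix E. Limitations

The construction uses node-dependent rules and infinite local state spaces. We do not know whether the same floor occurs with a bounded alphabet. The lower bounds require a fixed number of logged windows and rates bounded below, so they do not cover target-regime audits or fully logged burn-in. They also do not subsume Theorem 2 of [1], which allows zero rates. The constants are not optimized, and we make no numerical claim about the benchmarks in [1].
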